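# A SHORT PROOF OF THE LOCAL RATE OF CONVERGENCE OF THE BARRIER-NEWTON METHOD FOR NON-DEGENERATE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

The primal-dual barrier-Newton method of Evtushenko, Zhadan and Cherenkov is examined for linear programs with non-degenerate primal and dual solutions. Its local superlinear and quadratic convergence is derived from the fact that, in suitable affine coordinates, an iteration merely multiplies each coordinate by a scalar. The published statement is shown to need two corrections. A maximum in one step rule must be a minimum, and the superlinear rate, which holds for the norms of the primal and dual errors, can fail for an individual dual variable. The iteration bound for the steepest descent version, which assumes bounded indicator vectors, is obtained from a difference of squares.

## INTRODUCTION

In the barrier-Newton method [1], the optimality conditions of a linear program are solved by Newton's method, with separate primal and dual steps that keep the iterates interior. The main convergence result, Theorem 3 of [1], concerns non-degenerate problems. It gives a superlinear or quadratic local rate, depending on how close the steps come to the boundary. Its proof expands the inverse of a Gram matrix in a series, finds the first-order terms of the Newton direction and substitutes them into the iteration. The method was studied further in [2].

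Similar results for other primal-dual methods are given in [3]–[6]. The closest is that of Yamashita and Yabe [6], who also allow unequal steps. The shortest argument known to us is the one for a damped and perturbed Newton process (cf. [4]–[6]). One checks that the Jacobian is non-singular, bounds the error of the full Newton step quadratically, bounds the deviation of the step lengths from one, and combines the estimates.

The proof below needs neither an expansion nor an error estimate for Newton's method. We take as coordinates the primal residual, the non-basic primal variables and the basic dual slacks. An iteration multiplies each of them by an explicit number, and Cramer's rule shows that these numbers are small. This also gives a rate for every such coordinate, and a neighborhood of convergence independent of the step rule.

The ingredients are familiar. The multiplicative formulae (1.5) are in [1]. The zero-one limit of the vector $\eta$ is the indicator property studied in [7]. Non-basic variables are the customary coordinates at a vertex, for interior methods as well [8]. Our contribution is to see that, taken together, they already give the theorem.

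Section 2 proves the theorem. Section 3, which the proof does not use, shows that our two departures from the printed statement are necessary. Section 4 gives a short proof of the other quantitative result of [1], its Theorem 5.

## 1. THE PROBLEM AND THE ITERATIVE PROCESS

Let $A$ be an $m\times n$ matrix of rank $m$, $1\le m<n$. The primal and dual problems are

$$\min\{c^\top x:\ Ax=b,\ x\ge0\},\qquad \max\{b^\top u:\ v=c-A^\top u\ge0\}.\tag{1.1}$$

Superscripts denote components and subscripts denote iterations. We write $D(x)$ for the diagonal matrix with diagonal $x$, $e$ for a vector of ones, and $\|\cdot\|$ for the maximum norm.

As in [1], the solutions $x_*$, $u_*$ are assumed to be unique and non-degenerate. Thus, after renumbering, $A=[B\mid N]$ with a non-singular $m\times m$ matrix $B$, and in the corresponding partition of vectors

$$x_*^B>0,\qquad x_*^N=0,\qquad v_*^B=0,\qquad v_*^N>0.\tag{1.2}$$

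A point $z=[x,u]$ is *interior* if $x>0$ and $v>0$; the equality $Ax=b$ is not required. At such a point the method uses the vectors $\mu=[AD(x)D^{-1}(v)A^\top]^{-1}b$ and $\eta=D^{-1}(v)A^\top\mu$. They form the unique solution of the square linear system

$$AD(x)\eta=b,\qquad D(v)\eta=A^\top\mu.\tag{1.3}$$

The next point, for steps $\tau$ and $\alpha$, is

$$x_+=D(x)[e+\tau(\eta-e)],\qquad u_+=u+\alpha\mu.\tag{1.4}$$

From (1.3) and (1.4),

$$Ax_+-b=(1-\tau)(Ax-b),\qquad x_+^i=[1-\tau(1-\eta^i)]\,x^i,\qquad v_+^i=(1-\alpha\eta^i)\,v^i.\tag{1.5}$$

Let $\eta^*$ and $\eta_*$ be the largest and smallest components of $\eta$. By (1.5), the steps to the boundary are

$$\alpha^*=1/\max[0,\eta^*],\qquad \tau^*=1/\max[0,1-\eta_*].$$

When these are finite and $0<\varrho<1$, the steps

$$\alpha=(1-\varrho)\alpha^*,\qquad \tau=(1-\varrho)\tau^*\tag{1.6}$$

lead to another interior point. Put $\Phi=x^\top v$, and let $\varkappa>0$, $0<\delta<1$. The rules for $\varrho$ are

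- **(a)** $0<\varrho_k<1$ and $\varrho_k\to0$;
- **(b)** $\varrho_k=\min[\varkappa\Phi_k,\,1-\delta]$;
- **(c)** $\varrho_k=\varkappa\Phi_k/(1+\varkappa\Phi_k)$.

Rule (b) is printed in [1] with a maximum; see Section 3.

We introduce the vector

$$y=[\,Ax-b,\ x^N,\ v^B\,]\in\mathbb R^{n+m}.$$

Since $Ax-b=B(x^B-x_*^B)+Nx^N$ and $v^B=-B^\top(u-u_*)$, the maps

$$x-x_*\mapsto[Ax-b,\ x^N],\qquad u-u_*\mapsto v^B\tag{1.7}$$

are linear and invertible. In particular, $\|y\|$ and $\|z-z_*\|$ are equivalent measures of the error.

**Lemma 1.** *Under assumption* (1.2), *at interior points near $z_*$ the quantities*

$$\eta^B-e,\quad \eta^N,\quad \mu,\quad \eta^*-1,\quad \eta_*,\quad \alpha^*-1,\quad \tau^*-1$$

*are all $O(\|y\|)$.*

**Proof.** At $z=z_*$ system (1.3) reads

$$BD(x_*^B)\eta^B=Bx_*^B,\qquad 0=B^\top\mu,\qquad D(v_*^N)\eta^N=N^\top\mu .$$

Its only solution is $\eta^B=e$, $\mu=0$, $\eta^N=0$. Hence its determinant is non-zero at $z_*$, and by Cramer's rule the solution of (1.3) is a smooth function of $z$ near $z_*$. This gives the first three estimates, and the other four follow from them. $\square$

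## 2. THE RATE OF LOCAL CONVERGENCE

**Theorem 1.** *Under assumption* (1.2), *the point $z_*$ has a neighborhood with the following property. From any interior $z_0$ in it, and under any of the rules* (a)–(c), *process* (1.4), (1.6) *is well defined and converges to $z_*$. Moreover,*

$$\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\to0,\qquad \frac{\|u_{k+1}-u_*\|}{\|u_k-u_*\|}\to0,\tag{2.1}$$

$$\alpha_k^*\to1,\qquad \tau_k^*\to1,\qquad \mu_k\to0,\qquad \eta_k^*\to1,\qquad \eta_*^k\to0,\tag{2.2}$$

*and there are numbers $\sigma_k\to0$ such that*

$$|y_{k+1}^i|\le\sigma_k|y_k^i|,\qquad 1\le i\le n+m.\tag{2.3}$$

*Under rules* (b) *and* (c) *the convergence is quadratic: $\|z_{k+1}-z_*\|=O(\|z_k-z_*\|^2)$.*

**Proof.** By (1.5) and (1.6), an iteration multiplies each component of $y$ by a number

$$1-(1-\varrho)\theta=\varrho+(1-\varrho)(1-\theta).$$

Here $\theta=\tau^*$ for the components of $Ax-b$, $\theta=\tau^*(1-\eta^i)$ for those of $x^N$, and $\theta=\alpha^*\eta^i$ for those of $v^B$. In each case $\theta=1+O(\|y\|)$ by Lemma 1. So there are constants $L,r>0$, independent of $\varrho$ and with $Lr\le1/2$, such that

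$$|y_+^i|\le\bigl[\varrho+(1-\varrho)L\|y\|\bigr]\,|y^i|\quad\text{for all } i,\ \text{ if }\|y\|\le r.\tag{2.4}$$

Let $\|y_0\|\le r$. By induction, the iterates are interior and $\|y_{k+1}\|\le\frac12(1+\varrho_k)\|y_k\|\le r$. Every product $x^iv^i$ has a component of $y$ as a factor, so $\Phi_k=O(\|y_k\|)$. In particular $\Phi_k$ is bounded, and $\sup_k\varrho_k<1$ under each rule. Hence $y_k\to0$, and Lemma 1 gives (2.2).

Now (2.4) gives (2.3) with $\sigma_k=\varrho_k+L\|y_k\|$. Under rule (a), $\sigma_k\to0$. Under (b) and (c), $\varrho_k\le\varkappa\Phi_k$, so $\sigma_k=O(\|y_k\|)$ and $\|y_{k+1}\|=O(\|y_k\|^2)$. The invertible maps (1.7) turn these estimates into (2.1) and the quadratic bound. The denominators in (2.1) are non-zero because $x_k^N>0$ and $v_k^B>0$. $\square$

## 3. TWO CORRECTIONS TO THE PUBLISHED STATEMENT

Theorem 1 contains all the assertions of Theorem 3 of [1], except at two points where the printed text is false.

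**The second step rule.** Formula (3.3) of [1] reads $\varrho_k=\max[\varkappa\Phi_k,1-\delta]$. Near $z_*$ this means $\varrho_k=1-\delta$, and the proof above still gives convergence and (2.2). But (1.5) and (1.6) imply $v_{k+1}\ge\varrho_kv_k$, so $v_k^B\ge(1-\delta)^kv_0^B$ and the rate is only linear. The proof in [1] treats $\varrho_k$ as a multiple of $\Phi_k$ near the solution, so the minimum was evidently intended.

**Individual components.** In formula (3.5) of [1], the second limit of (2.1) is asserted for each component $u^j$ separately. The argument there bounds the remainders only in terms of the norm of the whole error, and the componentwise assertion is not true. Take

$$A=\begin{bmatrix}1&-1&0\\1&1&2\end{bmatrix},\qquad b^\top=[0,2],\qquad c^\top=[0,0,1].$$

Both problems have strictly feasible points, and (1.2) holds with $x_*^\top=[1,1,0]$, $u_*=0$, $v_*^\top=[0,0,1]$. We have $2u^1=v^2-v^1$, and (1.3) gives

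$$x^1\eta^1=x^2\eta^2,\qquad v^3\eta^3=v^1\eta^1+v^2\eta^2 .$$

Using Lemma 1, reduce $r$ so that, at interior points with $\|y\|\le r$,

$$\min[x^2,\eta^1,\eta^2]>1/2>\eta^3\ge v^1/2.$$

By (2.4), the iterates remain in this set for any $\varrho_k\in(0,1)$. Let $d=x^1-x^2$ be the first component of $Ax-b$. Since $\eta_*=\eta^3$, formulae (1.5) and (1.6) give

$$Ax_+-b=\frac{\varrho-\eta^3}{1-\eta^3}\,(Ax-b),\qquad x_+^3=\varrho x^3.\tag{3.1}$$

If $d\ge0$, then $\eta^*=\eta^2$ and

$$v_+^1=\Bigl[\varrho+(1-\varrho)\frac{|d|}{x^1}\Bigr]v^1,\qquad v_+^2=\varrho v^2.\tag{3.2}$$

If $d\le0$, the superscripts 1 and 2 in (3.2) are interchanged.

Suppose that $z_k$ satisfies

$$d>0,\qquad 0<v^1-v^2<v^1d/x^1.\tag{3.3}$$

There are such interior points arbitrarily close to $z_*$. As $\varrho_k\to0$, we have $v_{k+1}^2\to0$ and $v_{k+1}^1\to v_k^1d_k/x_k^1$, while $d_{k+1}$ tends to a negative limit. Thus, for small $\varrho_k$, we have $|u_{k+1}^1|>|u_k^1|>0$ and

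$$v_{k+2}^1-v_{k+2}^2=\varrho_{k+1}(v_{k+1}^1-v_{k+1}^2)-(1-\varrho_{k+1})\,|d_{k+1}|\,v_{k+1}^2/x_{k+1}^2 .$$

The right-hand side is an increasing affine function of $\varrho_{k+1}$, with a root $\hat\varrho\in(0,1)$. This root tends to zero with $\varrho_k$, whereas $\eta_{k+1}^3\ge v_{k+1}^1/2$ stays bounded away from zero. Fix $\varrho_k<1/(k+1)$ so small that $\hat\varrho<\min[\eta_{k+1}^3,\,1/(k+1)]$.

The choice $\varrho_{k+1}=\hat\varrho$ would give $v_{k+2}^1=v_{k+2}^2>0$ and, by (3.1), $d_{k+2}>0$. By continuity, a slightly larger $\varrho_{k+1}<1/(k+1)$ gives a point $z_{k+2}$ that satisfies (3.3) again. Repeating this for $k=0,2,4,\dots$, we obtain a process that obeys rule (a) and has

$$\frac{|u_{k+1}^1-u_*^1|}{|u_k^1-u_*^1|}>1\qquad\text{for every even }k.$$

The first limit of (2.1) cannot be read componentwise either. In the same problem take $x_0^1=x_0^2=1$ and $\varrho_k=\eta_k^3/(2-\eta_k^3)$. Then $\varrho_k<1/2$, so $y_k\to0$ by (2.4), and rule (a) holds by Lemma 1. The multiplier of the residual in (3.1) equals $-\varrho_k$, whence $x_k^1-x_*^1=[(-1)^k-1]\,x_k^3$. This error vanishes for even $k$ and does not vanish for odd $k$.

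Both counterexamples use rule (a). Under any rule the componentwise quotient may be undefined: if $d_0=0$ and $u_0^1=0$, then $u_k^1=u_*^1$ for all $k$. For rules (b) and (c) we make no claim about the quotients of individual components of $u$ and $x^B$. The componentwise statement that holds under all three rules is (2.3).

## 4. THE NUMBER OF STEEPEST DESCENT ITERATIONS

Assumption (1.2) is not needed in this section. Fix $0<\omega<1$ and put $\Psi(z)=x^\top v+\|Ax-b\|$, where the norm may now be arbitrary. In the steepest descent version of (1.4), the steps minimize $\Psi(z_+)$ over the rectangle

$$0\le\alpha\le\omega\alpha^*,\qquad 0\le\tau\le\omega\tau^*.\tag{4.1}$$

As in [1], $\alpha^*$ and $\tau^*$ are taken to be finite. The following result is Theorem 5 of [1], where it is obtained by a case analysis of this piecewise-bilinear problem. One trial point is enough. We choose it to annihilate the expression $\tau-\alpha+\alpha\tau$, whose sign separates two of the cases in [1].

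**Theorem 2.** *Let the steepest descent process start at an interior point, and suppose that $\|\eta_k\|_\infty\le C$ for all $k$. Then*

$$\Psi(z_{k+1})\le\Bigl(1-\frac{\omega}{1+C}\Bigr)\Psi(z_k).\tag{4.2}$$

*Consequently, if $0<\varepsilon<\Psi(z_0)$, then $\Psi(z_k)<\varepsilon$ for all $k\ge\left\lceil\dfrac{1+C}{\omega}\ln\dfrac{\Psi(z_0)}{\varepsilon}\right\rceil$.*

**Proof.** Try the steps

$$\tau=\frac{\omega}{1+C},\qquad \alpha=\frac{\tau}{1-\tau}=\frac{\omega}{1+C-\omega}.$$

They satisfy (4.1), since $1-\eta_*\le1+C$ and $\eta^*\le C<1+C-\omega$. For these steps $1-\tau(1-\eta^i)=(1-\tau)(1+\alpha\eta^i)$, so (1.5) gives

$$x_+^iv_+^i=(1-\tau)\bigl[1-(\alpha\eta^i)^2\bigr]x^iv^i\le(1-\tau)\,x^iv^i.$$

The residual is multiplied by $1-\tau$. Hence the trial steps give $\Psi(z_+)\le(1-\tau)\Psi(z)$, and the minimizing steps do at least as well. This proves (4.2). The last assertion follows from $1-\tau<\exp(-\tau)$. $\square$

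## REFERENCES

1. EVTUSHENKO Yu.G., ZHADAN V.G. and CHERENKOV A.P., The use of Newton's method for linear programming. *Comput. Math. Math. Phys.* **35**, 673–686, 1995 (revised 2002).

2. ZHADAN V.G., Convergence of the primal-dual Newton method for linear programming problems. *Comput. Math. Math. Phys.* **39**, 409–422, 1999.

3. ZHANG Y., TAPIA R.A. and DENNIS J.E., On the superlinear and quadratic convergence of primal-dual interior point linear programming algorithms. *SIAM J. Optim.* **2**, 304–324, 1992.

4. ZHANG Y. and TAPIA R.A., Superlinear and quadratic convergence of primal-dual interior-point methods for linear programming revisited. *J. Optim. Theory Appl.* **73**, 229–242, 1992.

5. EL-BAKRY A.S., TAPIA R.A., TSUCHIYA T. and ZHANG Y., On the formulation and theory of the Newton interior-point method for nonlinear programming. *J. Optim. Theory Appl.* **89**, 507–541, 1996.

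6. YAMASHITA H. and YABE H., Superlinear and quadratic convergence of some primal-dual interior point methods for constrained optimization. *Math. Program.* **75**, 377–397, 1996.

7. EL-BAKRY A.S., TAPIA R.A. and ZHANG Y., A study of indicators for identifying zero variables in interior-point methods. *SIAM Rev.* **36**, 45–72, 1994.

8. MEGIDDO N. and SHUB M., Boundary behavior of interior point algorithms in linear programming. *Math. Oper. Res.* **14**, 97–146, 1989.
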